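# A Short Proof of the Stability Margin for Single-Gain Tuning Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stable finite-dimensional linear plant subject to constant and harmonic exogenous signals, whose frequency response has full row rank at the signal frequencies. Chen and Simpson-Porco showed that these frequency response samples suffice to design an output regulator with one tuning gain $\epsilon$ and, for small $\epsilon$, a stability margin proportional to $\epsilon$. We give a short, elementary proof. With the classical pseudoinverse gains, one estimate on a closed-loop eigenvector shows that every eigenvalue has real part at most $-\epsilon/2$, provided $\epsilon$ is below an explicit plant-dependent threshold. We also recover their formula for the steady-state loop gain and their reduced stability test, together with its converse.

## I. Introduction

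A stable plant can often be regulated with very little knowledge of its dynamics. For constant disturbances, the DC gain is enough to design an integral controller, whose gain is then raised gradually online. Davison's tuning regulator [2] extends this practice to multivariable plants and harmonic signals by closing one loop per frequency. Controllers that treat all frequencies with one small gain were developed by Hämäläinen and Pohjolainen [3] and by Rebarber and Weiss [4]; see also [5], [6].

Chen and Simpson-Porco [1] asked for a decay rate in addition to stability. Their *single-gain tuning regulator* (SGTR) is computed from open-loop frequency response samples. Their main theorem says that, for a stable plant satisfying the usual non-resonance condition, it can be designed so that all closed-loop eigenvalues have real part at most $-c\epsilon$, for some $c>0$ and all small $\epsilon$.

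Their proof combines a Sylvester change of variables, a parameter-dependent Lyapunov function, low-gain pole placement, Hautus's theorem on matrix equations, and a contour integral. The purpose of this note is to prove the theorem without any of these.

*Contributions:* We work under the hypotheses of [1], recalled in Section II. The main theorem of [1] follows from one eigenvector estimate (Lemma 1), with a closed-form gain and $c=1/2$ (Theorem 1). The whole proof is in Section III-B. It uses only the resolvent identity, the boundedness of a stable resolvent, and the triangle inequality.

Two further results, not needed for Theorem 1, recover the general design method of [1]. Theorem 2 is its frequency response formula for the steady-state loop gain. Theorem 3 gives its reduced stability test, and the converse, for gains that may be nonlinear in $\epsilon$. The contribution is the proof: the controller and several ingredients are known, and are credited in Section II-B.

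*Notation:* The imaginary unit is $\mathrm j$, a bar denotes entrywise conjugation, $\dagger$ the Moore–Penrose pseudoinverse, and $\otimes$ the Kronecker product. Norms are Euclidean or induced Euclidean norms. The largest real part of an eigenvalue of a square matrix $N$ is $\alpha(N)$. Result numbers in [1] refer to its April 2023 arXiv version.

## II. Review: Low-Gain Output Regulation

### A. Plant and Internal Model

The plant is the real system

$$
\dot x=Ax+Bu+B_dd,\qquad e=Cx+Du+D_dd, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $e\in\mathbb R^r$, and $A$ is Hurwitz. The signal $d$ comes from a linear exosystem with minimal polynomial $s(s^2+\omega_1^2)\cdots(s^2+\omega_\ell^2)$, where $0<\omega_1<\dots<\omega_\ell$. Its $q=2\ell+1$ roots form the set

$$
\Lambda=\{0,\pm\mathrm j\omega_1,\dots,\pm\mathrm j\omega_\ell\}.
$$

With $\hat P(s)=C(sI-A)^{-1}B+D$, the *non-resonance condition* is

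$$
\operatorname{rank}\hat P(\lambda)=r\qquad\text{for all }\lambda\in\Lambda. \tag{2}
$$

The internal model of [1] has state $\eta=(\eta_0,\eta_{1,1},\eta_{1,2},\dots,\eta_{\ell,1},\eta_{\ell,2})$, with each block in $\mathbb R^r$, and dynamics

$$
\dot\eta_0=e,\qquad \dot\eta_{k,1}=\eta_{k,2},\qquad \dot\eta_{k,2}=-\omega_k^2\eta_{k,1}+e. \tag{3}
$$

We abbreviate (3) as $\dot\eta=\Phi\eta+Ge$.

### B. Earlier Arguments

One line of argument works in state space. Paunonen [5, Thm. 4.1] uses a Sylvester equation to make the closed loop nearly triangular, and then applies perturbation theory. That theorem covers the pseudoinverse controller used below, and asserts exponential stability without a rate in $\epsilon$. The rate in [1] comes from a similar transformation followed by a composite Lyapunov function. The later treatment by Simpson-Porco, Astolfi and Scarciotti [7] also uses composite Lyapunov arguments.

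A second line works in the frequency domain [3], [4], [6]. The closest argument to ours is that of Laakkonen and Paunonen [6, Lemma 4.3 and Thm. 4.4]. Near each $\lambda\in\Lambda$, they split the loop transfer matrix into its polar part and a bounded remainder. They bound the inverse return difference of the polar part uniformly in $s$ and $\epsilon$, and absorb the remainder. They then treat the rest of the right half-plane, and a second closed-loop transfer matrix, separately. The conclusion is input-output stability, again without a rate. The works [3]–[6] allow more general plants than (1).

Lemma 1 uses the same splitting, but applies it to an eigenvector, singling out one block as in the proof of Gershgorin's theorem. No return difference has to be inverted, and the resulting inequality gives internal stability and the rate at once.

Of the supplementary results, Theorem 2 uses the modal solution of the Sylvester equation, which appears in the proof of [5, Thm. 4.1] and is familiar from moment matching [8]. Theorem 3 is in the spirit of first-order eigenvalue perturbation theory [9, Ch. II]. Spectral conditions of its type for gains linear in $\epsilon$ go back to [3], which, as we recall it, also expands the closed-loop poles in Puiseux series. None of these results is assumed below.

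## III. The Single-Gain Tuning Regulator

### A. Problem Statement

Let $\mathcal F$ be the class of continuous maps $F:\mathbb R_{\ge0}\to\mathbb R^{m\times rq}$ for which $\|F(\epsilon)\|/\epsilon$ stays bounded as $\epsilon\to0^+$. (In [1] this ratio is asked to have a finite limit. The gain in Theorem 1 is linear in $\epsilon$, so it qualifies under either convention.)

The SGTR is the internal model (3) with the feedback $u=-F(\epsilon)\eta$. The closed-loop matrix is

$$
\mathcal A(\epsilon)=\begin{bmatrix}A&-BF(\epsilon)\\ GC&\Phi-GDF(\epsilon)\end{bmatrix}. \tag{4}
$$

**Definition 1 (Low-gain Hurwitz stability [1]).** A continuous family $N(\epsilon)$ of real or complex square matrices is *low-gain Hurwitz stable* if, for some $c>0$, we have $\alpha(N(\epsilon))\le-c\epsilon$ for all sufficiently small $\epsilon\ge0$.

**Problem 1 (SGTR design [1]).** Using only $\Lambda$ and the samples $\hat P(\lambda)$, $\lambda\in\Lambda$, find $F\in\mathcal F$ that makes $\mathcal A(\epsilon)$ low-gain Hurwitz stable.

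### B. Stability Analysis

We first diagonalize the internal model. Put $\xi_0=\eta_0$, and $\xi_\lambda=\eta_{k,2}+\lambda\eta_{k,1}$ for $\lambda=\pm\mathrm j\omega_k$. This is an invertible change of coordinates on $\mathbb C^{rq}$, which we write as $\xi_\lambda=T_\lambda\eta$. It turns (3) into

$$
\dot\xi_\lambda=\lambda\xi_\lambda+e,\qquad\text{that is,}\qquad T_\lambda\Phi=\lambda T_\lambda,\quad T_\lambda G=I_r. \tag{5}
$$

Every gain has a unique expansion $F=\sum_{\lambda\in\Lambda}K_\lambda T_\lambda$. We call the matrices $K_\lambda\in\mathbb C^{m\times r}$ its *modal gains*. Since $T_{\bar\lambda}=\overline{T_\lambda}$, the gain $F$ is real exactly when $K_{\bar\lambda}=\overline{K_\lambda}$ for all $\lambda$.

Next we fix some constants. Choose $0<a<-\alpha(A)$ and let $\mathcal H=\{s\in\mathbb C:\operatorname{Re}s\ge-a\}$. On $\mathcal H$ the resolvent $(sI-A)^{-1}$ is continuous and vanishes at infinity, so it is bounded. The resolvent identity gives

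$$
\hat P(s)-\hat P(\lambda)=(\lambda-s)\,C(sI-A)^{-1}(\lambda I-A)^{-1}B.
$$

Hence there is $b>0$ such that

$$
\|\hat P(s)\|\le b,\qquad \|\hat P(s)-\hat P(\lambda)\|\le b\,|s-\lambda|\qquad(s\in\mathcal H,\ \lambda\in\Lambda). \tag{6}
$$

Choose $\delta>0$ so that distinct points of $\Lambda$ are at least $2\delta$ apart, and set $M=b\,\big(1+(q-1)/\delta\big)$.

**Lemma 1 (Eigenvector estimate).** *Suppose the gain in (4) has modal gains of norm at most $\kappa$. Let $s\in\mathcal H$ be an eigenvalue of (4), and let $\lambda$ be a point of $\Lambda$ nearest to $s$. Then there is a unit vector $v\in\mathbb C^r$ with*

$$
\|(s-\lambda)v+\hat P(\lambda)K_\lambda v\|\le M\kappa\,|s-\lambda|. \tag{7}
$$

*Proof:* Let $(x,\eta)$ be an eigenvector, and put $u=-F\eta$, $e=Cx+Du$ and $\xi_\nu=T_\nu\eta$. The eigenvalue equation says that $(sI-A)x=Bu$ and $(sI-\Phi)\eta=Ge$. Therefore

$$
e=-\hat P(s)\sum_{\nu\in\Lambda}K_\nu\xi_\nu,\qquad (s-\nu)\xi_\nu=e\quad(\nu\in\Lambda). \tag{8}
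$$

Let $v=\xi_\lambda$, so that $e=(s-\lambda)v$. For $\nu\ne\lambda$, the choice of $\lambda$ gives $|s-\nu|\ge\delta$, and so $\xi_\nu=\frac{s-\lambda}{s-\nu}v$. If $v$ were zero, then $\eta$, $u$ and $x$ would all be zero. We may thus scale the eigenvector so that $\|v\|=1$. The first equation of (8) now reads

$$
(s-\lambda)v+\hat P(\lambda)K_\lambda v=\big(\hat P(\lambda)-\hat P(s)\big)K_\lambda v-\sum_{\nu\ne\lambda}\frac{s-\lambda}{s-\nu}\,\hat P(s)K_\nu v .
$$

By (6), the right side has norm at most $M\kappa|s-\lambda|$. $\square$

The estimate suggests choosing $K_\lambda=\epsilon\hat P(\lambda)^\dagger$. Since $\hat P(\bar\lambda)=\overline{\hat P(\lambda)}$, this defines a real gain, namely

$$
\begin{gathered}
F(\epsilon)=\epsilon\begin{bmatrix}\hat P(0)^\dagger&F_1&\cdots&F_\ell\end{bmatrix},\\
F_k=\begin{bmatrix}-2\omega_k\operatorname{Im}\big(\hat P(\mathrm j\omega_k)^\dagger\big)&\ 2\operatorname{Re}\big(\hat P(\mathrm j\omega_k)^\dagger\big)\end{bmatrix}.
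\end{gathered} \tag{9}
$$

It belongs to $\mathcal F$ and uses only the data allowed in Problem 1. We can now prove [1, Thm. 1].

**Theorem 1 (Solvability of the SGTR problem).** *Let $A$ be Hurwitz and let (2) hold. Put $\rho=\max_{\lambda\in\Lambda}\|\hat P(\lambda)^\dagger\|$ and $\epsilon^\star=\min\{2a,\,1/(M\rho)\}$. Then the gain (9) solves Problem 1, and*

$$
\alpha(\mathcal A(\epsilon))\le-\epsilon/2\qquad\text{for all }\epsilon\in[0,\epsilon^\star].
$$

*Proof:* Let $s$ be an eigenvalue of $\mathcal A(\epsilon)$. If $s\notin\mathcal H$, then $\operatorname{Re}s<-a\le-\epsilon/2$. If $s\in\mathcal H$, apply Lemma 1 with $\kappa=\epsilon\rho$. By (2) we have $\hat P(\lambda)K_\lambda=\epsilon I_r$, so

$$
|s-(\lambda-\epsilon)|\le\epsilon M\rho\,|s-\lambda|\le|s-\lambda|.
$$

For $\epsilon=0$ the first inequality gives $s=\lambda$, so $\operatorname{Re}s=0$. For $\epsilon>0$, the point $s$ is at least as close to $\lambda-\epsilon$ as to $\lambda$. Since $\operatorname{Re}\lambda=0$, this means $\operatorname{Re}s\le-\epsilon/2$. $\square$

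This completes the proof of the main theorem. Regulation for $0<\epsilon\le\epsilon^\star$ follows in the usual way. The signal $d$ is a sum of terms proportional to $\exp(\lambda t)$, $\lambda\in\Lambda$. For each term, the stable closed loop has a solution proportional to $\exp(\lambda t)$, and on that solution (5) forces $e=0$. Every solution approaches the sum of these, so $e(t)\to0$.

### C. General Controller Gains

The method of [1] allows other gains than (9). It describes them through the *steady-state loop gain* operator $\mathscr L:\mathbb R^{m\times rq}\to\mathbb R^{r\times rq}$, defined by

$$
\mathscr L(F)=C\Pi+DF,\qquad\text{where}\quad \Pi\Phi-A\Pi=BF. \tag{10}
$$

Let $X_\lambda$ be the spectral projector of $\Phi$ at $\lambda$. The matrices $X_0$ and $X_{\mathrm j\omega_k}$ are denoted $\boldsymbol X_0$ and $\boldsymbol X_k$ in [1]. The next statement contains [1, Thm. 2 and Prop. 1].

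**Theorem 2 (Steady-state loop gain).** *Let $A$ be Hurwitz. Then $\mathscr L$ is well defined, and if $F$ has modal gains $K_\lambda$, then $\mathscr L(F)$ has modal gains $\hat P(\lambda)K_\lambda$. Equivalently,*

$$
\mathscr L(F)=\hat P(0)FX_0+2\sum_{k=1}^{\ell}\operatorname{Re}\big\{\hat P(\mathrm j\omega_k)FX_{\mathrm j\omega_k}\big\}. \tag{11}
$$

*The operator $\mathscr L$ is surjective if and only if (2) holds, and is then invertible if $m=r$.*

*Proof:* Expand $\Pi=\sum_\lambda\Pi_\lambda T_\lambda$. By (5), the equation in (10) is equivalent to $(\lambda I-A)\Pi_\lambda=BK_\lambda$ for all $\lambda$. It therefore has a unique solution, which is real, and

$$
\mathscr L(F)=\sum_{\lambda\in\Lambda}\hat P(\lambda)K_\lambda T_\lambda.
$$

The projector $X_\lambda$ keeps the coordinate $\xi_\lambda$ and sets the others to zero, so $K_\lambda T_\lambda=FX_\lambda$. Pairing conjugate terms gives (11).

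Finally, the real matrix $K_0$ and the complex matrices $K_{\mathrm j\omega_k}$ can be chosen independently. Each map $K_\lambda\mapsto\hat P(\lambda)K_\lambda$ is onto exactly when $\hat P(\lambda)$ has rank $r$, and is then bijective if $m=r$. $\square$

For $F\in\mathcal F$ with modal gains $K_\lambda(\epsilon)$, define

$$
\mathcal A_{\rm red}(\epsilon)=\Phi-G\mathscr L(F(\epsilon)),\qquad \beta(\epsilon)=\max_{\lambda\in\Lambda}\alpha\big(-\hat P(\lambda)K_\lambda(\epsilon)\big).
$$

**Theorem 3 (Stability test for general gains).** *Let $A$ be Hurwitz and $F\in\mathcal F$. As $\epsilon\to0^+$,*

$$
\alpha(\mathcal A(\epsilon))=\beta(\epsilon)+o(\epsilon),\qquad \alpha(\mathcal A_{\rm red}(\epsilon))=\beta(\epsilon)+o(\epsilon). \tag{12}
$$

*Consequently, the following are equivalent:*

1. *$\mathcal A(\epsilon)$ is low-gain Hurwitz stable;*
2. *$\mathcal A_{\rm red}(\epsilon)$ is low-gain Hurwitz stable;*
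3. *$-\hat P(\lambda)K_\lambda(\epsilon)$ is low-gain Hurwitz stable for every $\lambda\in\Lambda$.*

The proof is in the appendix. The implication from 2 to 1 is [1, Lemma 3], and its converse is mentioned there without proof.

### D. Design Procedure

For a stable plant satisfying (2), Theorem 1 justifies the following steps.

1. Measure $\hat P(0),\hat P(\mathrm j\omega_1),\dots,\hat P(\mathrm j\omega_\ell)$ in open loop.
2. Form the gain (9).
3. Raise $\epsilon$ from zero. The margin is at least $\epsilon/2$ as long as $\epsilon\le\epsilon^\star$.

As in [1], the gain needs only the samples, while the threshold $\epsilon^\star$ depends on further properties of the plant.

The designs of [1] are covered as well. They start from a continuous real gain $Z(\epsilon)=\mathcal O(\epsilon)$ for which $\Phi-GZ(\epsilon)$ is low-gain Hurwitz stable. By Theorem 3, every $F\in\mathcal F$ with $\mathscr L(F)=Z$ makes (4) low-gain Hurwitz stable. By Theorem 2, one such $F$ has modal gains $\hat P(\lambda)^\dagger Z_\lambda$, where the $Z_\lambda$ are the modal gains of $Z$.

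## IV. Application: A First-Order Plant

Take $A=-1$, $B=C=1$, $D=0$ and $\Lambda=\{0,\pm\mathrm j\}$. Then $\hat P(\lambda)^\dagger=1+\lambda$, and (9) gives $F(\epsilon)=\epsilon\begin{bmatrix}1&-2&2\end{bmatrix}$. We may use $a=\delta=1/2$ and $b=2$, so that $M=10$ and $\rho=\sqrt2$. Theorem 1 certifies the margin $\epsilon/2$ for $\epsilon\le1/(10\sqrt2)\approx0.07$.

For comparison, the closed-loop characteristic polynomial is

$$
(s+1)(s^3+s)+\epsilon(3s^2-2s+1).
$$

Implicit differentiation shows that the roots starting at $0$ and $\pm\mathrm j$ all have derivative $-1$ at $\epsilon=0$, in agreement with (12). The Routh test gives stability exactly for $0<\epsilon<2/5$.

## V. Conclusions

For stable non-resonant plants with constant and harmonic exogenous signals, the SGTR theorem reduces to a comparison of two distances. With pseudoinverse gains and small $\epsilon$, each slow eigenvalue is at least as close to $\lambda-\epsilon$ as to the nearest exosystem pole $\lambda$. The same modal coordinates give the loop gain formula and a stability test for every gain in $\mathcal F$. Like [1], we have assumed that the exosystem's minimal polynomial has simple roots.

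## Appendix: Supplementary Proof

We use Hurwitz's theorem in the following form: if polynomials $p_i$ converge locally uniformly on $\mathbb C$ to a nonzero polynomial $p$, then each root of $p$ is a limit of roots of the $p_i$.

*Proof of Theorem 3:* Every sequence of positive numbers $\epsilon_i\to0$ has a subsequence along which each bounded matrix $K_\lambda(\epsilon_i)/\epsilon_i$ converges, say to $R_\lambda$. Along it, continuity of $\alpha$ gives

$$
\beta(\epsilon_i)/\epsilon_i\to\gamma:=\max_{\lambda\in\Lambda}\alpha\big(-\hat P(\lambda)R_\lambda\big).
$$

For the first relation in (12), it therefore suffices to show that $\alpha(\mathcal A(\epsilon_i))/\epsilon_i\to\gamma$ along such a subsequence.

(*Lower bound*) Fix $\lambda\in\Lambda$. For $z\in\mathbb C$, write $(\lambda+\epsilon_iz)I-\mathcal A(\epsilon_i)$ in the coordinates $(x,\xi_\lambda,(\xi_\nu)_{\nu\ne\lambda})$, and divide the $r$ columns belonging to $\xi_\lambda$ by $\epsilon_i$. The result converges, locally uniformly in $z$, to

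$$
\begin{bmatrix}
\lambda I-A&BR_\lambda&0\\
-C&zI_r+DR_\lambda&0\\
*&*&\operatorname{diag}(\lambda-\nu)_{\nu\ne\lambda}\otimes I_r
\end{bmatrix}.
$$

By a Schur complement, the determinant of this limit is a nonzero constant times $\det(zI_r+\hat P(\lambda)R_\lambda)$. By Hurwitz's theorem, each eigenvalue of $-\hat P(\lambda)R_\lambda$ is thus a limit of numbers $z_i$ for which $\lambda+\epsilon_iz_i$ is an eigenvalue of $\mathcal A(\epsilon_i)$. Hence $\liminf\alpha(\mathcal A(\epsilon_i))/\epsilon_i\ge\gamma$.

(*Upper bound*) Let $s_i$ be a rightmost eigenvalue of $\mathcal A(\epsilon_i)$. By the lower bound, $s_i\in\mathcal H$ for large $i$, so Lemma 1 applies with $\kappa_i=\max_\nu\|K_\nu(\epsilon_i)\|=\mathcal O(\epsilon_i)$. Pass to a subsequence along which $\operatorname{Re}s_i/\epsilon_i$ tends to its upper limit, the nearest point $\lambda$ is constant, and the unit vectors $v_i$ converge to some $v$. With $z_i=(s_i-\lambda)/\epsilon_i$, inequality (7) becomes

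$$
\big\|z_iv_i+\epsilon_i^{-1}\hat P(\lambda)K_\lambda(\epsilon_i)v_i\big\|\le M\kappa_i|z_i|.
$$

Thus $(1-M\kappa_i)|z_i|\le b\kappa_i/\epsilon_i$, so the $z_i$ are bounded. Any limit point $z$ satisfies $zv=-\hat P(\lambda)R_\lambda v$, and so $\operatorname{Re}z\le\gamma$. Since $\operatorname{Re}z_i=\alpha(\mathcal A(\epsilon_i))/\epsilon_i$, the first relation in (12) follows.

(*Reduced matrix*) Lemma 1 and the argument above also hold for a static plant $e=Du$: omit $x$ and take any $a>0$. Now $\mathcal A_{\rm red}(\epsilon)$ is the closed-loop matrix of the static plant $e=u$ with gain $\mathscr L(F(\epsilon))$. This plant has transfer matrix $I_r$, and by Theorem 2 the modal gains are $\hat P(\lambda)K_\lambda(\epsilon)$. The function $\beta$ is therefore unchanged, which proves the second relation in (12).

(*Equivalence*) Since $F(0)=0$, the functions $\alpha(\mathcal A(\epsilon))$, $\alpha(\mathcal A_{\rm red}(\epsilon))$ and $\beta(\epsilon)$ all vanish at $\epsilon=0$. Statements 1, 2 and 3 thus each say that the corresponding function $f$ satisfies $\limsup_{\epsilon\to0^+}f(\epsilon)/\epsilon<0$. By (12), these three upper limits are equal. $\square$

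*Remark:* The proof of [1, Lemma 3] invokes [1, Prop. 2], which asserts in particular that for every low-gain Hurwitz stable family $N(\epsilon)$, the solution $W$ of $N^{\mathsf T}W+WN=-\epsilon I$ extends continuously to $\epsilon=0$. In that generality an extra hypothesis is needed: for $N=\begin{bmatrix}-\epsilon&1\\0&-\epsilon\end{bmatrix}$, one finds $W_{12}=1/(4\epsilon)$. Theorem 3 shows that the conclusion of [1, Lemma 3] is unaffected.
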